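\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bO}{\mathcal{O}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Constant Regret at Ratio $1-\frac1e+\Theta(\sqrt{\mu/L})$ for\\ Online Strongly DR-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner who makes $T$ decisions from a convex set and is paid by adversarially chosen monotone utility functions that are $\mu$-strongly DR-submodular, $L$-smooth and $\beta$-Lipschitz. Sadeghi, Raut and Fazel obtained $\bO(\ln T)$ regret at the approximation ratio $1-\frac1e$, using $\bO(T/\ln T)$ gradients and projections per round. We improve the ratio, the regret and the cost at the same time. $(1)$ In the Euclidean norm, one gradient and one projection per round give expected regret at most $15\beta^2/\mu$, for every horizon and dimension, at the ratio $1-\frac1e+\frac1{25}\sqrt{\mu/L}$. With $\bO(\sqrt{L/\mu})$ gradients per round the guarantee is deterministic. For functions of curvature $c$, the ratio becomes $1-\frac ce+\frac c{25}\sqrt{\mu/L}$. $(2)$ For any norm with a strongly convex square, constant regret is attainable at the ratio $1-\frac1e+\Omega(\mu/L)$. $(3)$ The Euclidean bounds have the optimal order: the worst-case regret of every algorithm is $\Omega(\beta^2/\mu)$, and the ratio $1-\frac ce+4c\sqrt{\mu/L}$ requires exponentially many queries.
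\end{abstract}

\section{Introduction}
Online optimization models decisions that must be made before their consequences are known. In round $t\in[T]$, a learner selects a point $x_t$ of a compact convex set $\K$, and only then gains access to the function $f_t$ that determines its payoff. For concave utilities, the worst-case gap to the best fixed decision has order $\sqrt T$ \cite{zinkevich}. Strong concavity lowers it to $\ln T$ \cite{hak}, and this logarithm cannot be removed \cite{abrt}. Utilities with diminishing returns are usually not concave, and maximizing them exactly is hard even offline. The learner is therefore evaluated by its $\alpha$-regret
\[
\alpha\text{-}R_T=\alpha\max_{x\in\K}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t).
\]
For monotone DR-submodular functions, the $(1-\frac1e)$-regret can be kept at $\bO(\sqrt T)$ \cite{chk}. The main theorem of Sadeghi, Raut and Fazel \cite[Theorem 1]{srf} reduces it to $\bO(\ln T)$ for smooth and strongly DR-submodular functions.

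That theorem inherits its ratio from the DR-submodular case and its rate from the strongly concave case. We show that neither is optimal, and we determine the correct order of both. The best ratio attainable with polynomially many queries exceeds $1-\frac1e$ by $\Theta(\sqrt{\mu/L})$, and a gain of this order comes with regret $\Theta(\beta^2/\mu)$.

\subsection{Preliminaries}
\textbf{Notations.} We write $[T]=\{1,\dots,T\}$. The order $\preceq$, the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)^+$ act on each coordinate. Outside Section~\ref{norms} and the proof of Theorem~\ref{thm:norms}, the norm $\|\cdot\|$ is Euclidean unless stated otherwise. The dual of a norm is $\|\cdot\|_*$. The decision set $\K\subset\R^n_+$ is compact, convex and contains $0$, and $R$ is an upper bound on $\max_{x\in\K}\|x\|$. Utility functions are continuously differentiable on a convex set $\X\subseteq\R^n_+$ that has non-empty interior and contains $x\vee y$ for all $x,y\in\K$. A box containing $\K$ is the standard example. We call $f$ normalized if $f(0)=0$, monotone if $\nabla f\succeq0$, and $\beta$-Lipschitz if $\|\nabla f\|_*\le\beta$.

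\noindent\textbf{DR-submodular functions \cite{bian}.} We call $f$ DR-submodular if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)$. As in \cite{srf}, smoothness is required only along non-negative directions. Thus $f$ is $L$-smooth if
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\tfrac L2\|y-x\|^2\qquad\text{whenever }x\preceq y.
\]
A monotone DR-submodular function has curvature at most $c\in[0,1]$ if $\nabla f(x)\succeq(1-c)\nabla f(0)$ on $\X$. The value $c=1$ is always valid.

\noindent\textbf{Follow the Regularized Leader (FTRL).} We use the following standard bound \cite[Chapter 7]{orabona}. Let $\Psi\ge0$ be continuous and $m$-strongly convex with respect to an arbitrary norm, and let $x_t=\argmax_{x\in\K}\{\langle\sum_{s<t}d_s,x\rangle-\Psi(x)\}$. Then for all vectors $d_1,\dots,d_T$ and all $y\in\K$,
\begin{equation}\label{ftrl}
\sum_{t=1}^T\langle d_t,y-x_t\rangle\le\Psi(y)+\frac1{2m}\sum_{t=1}^T\|d_t\|_*^2 .
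\end{equation}

\subsection{Related work}
\textbf{Strongly DR-submodular maximization.} The algorithm of \cite{srf} runs $\bO(T/\ln T)$ copies of Follow the Leader inside a Frank-Wolfe scheme. Sadeghi and Fazel \cite{sf} later proved that online gradient ascent has $\bO(\ln T)$ regret with one gradient per round, at the ratio $\frac1{1+c}$. Pedramfar and Aggarwal \cite{pa24} extended the underlying inequality to a wider function class. Offline, \cite{sf} reaches $1-\frac ce$ in $\lceil L/\mu\rceil$ iterations and describes this ratio as optimal, on the basis of hardness results for $\mu=0$. Our results show that it is optimal only in the limit $L/\mu\to\infty$. Mitra, Feldman and Karbasi \cite{mfk} maximize the sum of a DR-submodular function and a concave function offline, with almost no loss on the concave part. On a box, a strongly DR-submodular function is such a sum, but its concave quadratic part may carry an arbitrarily small share of the optimum.

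\noindent\textbf{Boosting and linearization.} Zhang et al.\ \cite{zhang}, building on the non-oblivious search of Filmus and Ward \cite{fw}, replace $\nabla f(x)$ by $\nabla f(zx)$, where $z\in[0,1]$ has density proportional to $e^z$. This gives $\bO(\sqrt T)$ regret at the ratio $1-\frac1e$ with one gradient per round. The reduction to online linear optimization was made systematic in \cite{pa24}. Recently, Pedramfar and Aggarwal \cite{pa27} adapted the law of $z$ to curvature and to weak diminishing returns. For DR-submodular functions they obtain $\bO(\sqrt T)$ regret at the ratio $1-\frac ce$, and they prove this ratio optimal when $\mu=0$. Our algorithm follows the same template. Its new ingredients are a non-linear correction of the gradient and a law of $z$ tuned to that correction. Using slack in the approximation guarantee to absorb regret terms appears earlier in the work of Harvey, Liaw and Soma \cite{hls}.

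\noindent\textbf{Oracle lower bounds.} Hiding a random optimal set inside a function that looks symmetric is a classical method \cite{nw,vondrak}. It yields the barrier $1-\frac ce$ in \cite{svw,pa27}. We apply it to an explicit function whose Hessian is small enough to give the right dependence on $L/\mu$.

\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
Result & Function class & Ratio & Regret & Gradients per round\\\hline
\cite{zhang} & DR-submodular & $1-1/e$ & $\bO(\sqrt T)^{(a)}$ & $1$\\\hline
\cite{pa27} & DR-submodular & $1-c/e$ & $\bO(\sqrt T)^{(a)}$ & $1$\\\hline
\cite{srf} & strongly DR-submodular & $1-1/e$ & $\bO(\ln T)$ & $\bO(T/\ln T)$\\\hline
\cite{sf} & strongly DR-submodular & $1/(1+c)$ & $\bO(\ln T)$ & $1$\\\hline
Theorem \ref{thm:main} & strongly DR-submodular & $1-1/e+\frac1{25}\sqrt{\mu/L}$ & $\bO(1)^{(a,b)}$ & $1$\\\hline
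Theorem \ref{thm:curv} & strongly DR-submodular & $1-c/e+\frac c{25}\sqrt{\mu/L}$ & $\bO(1)^{(a,b)}$ & $2$\\\hline
\end{tabular}
\caption{Guarantees for adversarial monotone utilities. Bounds marked (a) hold in expectation. Those marked (b) also hold deterministically with $\bO(\sqrt{L/\mu})$ gradients per round.}\label{tab}
\end{table}

\subsection{Contributions}
Table~\ref{tab} places our upper bounds next to earlier ones. In detail:

\noindent$\bullet$ Section~\ref{main} presents Algorithm~\ref{alg}, whose regret is $\bO(\beta^2/\mu)$ at the ratio $1-1/(e+\frac13\sqrt{\mu/L})$. A variant attains $1-c/(e+\frac13\sqrt{\mu/L})$, which also improves the offline ratio of \cite{sf}.

\noindent$\bullet$ Section~\ref{norms} treats other norms, assuming only strong concavity along non-negative directions. These are the hypotheses under which \cite[Theorem 1]{srf} is proved. We again obtain constant regret at a ratio above $1-\frac1e$.

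\noindent$\bullet$ Section~\ref{lower} shows that the gain $c\sqrt{\mu/L}$ and the regret $\min\{\beta R\sqrt T,\beta^2/\mu\}$ are both optimal up to absolute constants.

\noindent Proofs that do not appear in the main text are in the Appendix.

\section{Online strongly DR-submodular maximization in the Euclidean norm}\label{main}
We begin with the function class.

\begin{defn}[\textbf{Strong DR-submodularity} \cite{sf}]\label{def}
A function $f$ is $\mu$-strongly DR-submodular if $\nabla f(x)\succeq\nabla f(y)+\mu(y-x)$ for all $x\preceq y$ in $\X$.
\end{defn}

For twice differentiable $f$, this is the Hessian condition of \cite[Lemma 1]{srf}: diagonal entries are at most $-\mu$ and all other entries are at most $0$. Integrating along a segment gives
\begin{equation}\label{strong}
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle-\tfrac\mu2\|v\|^2\qquad\text{if }v\succeq0\text{ or }v\preceq0 .
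\end{equation}
In particular, $\mu\le L$ for an $L$-smooth function. Inequality \eqref{strong} serves as the definition in \cite{srf}, and Section~\ref{norms} works with it directly.

Our first lemma plays the role that co-coercivity of the gradient plays for concave functions. Its test vector, the square root of a degree sequence, is familiar from lower bounds on the spectral radius of a graph \cite{fms}.

\begin{lemma}\label{lm:spec}
Let $f$ be DR-submodular and $L$-smooth. Let $w,w+v\in\X$ with $v\succeq0$, and put $D=\nabla f(w)-\nabla f(w+v)$. Then
\[
\langle D,v\rangle\le\sqrt L\sum_{i=1}^nv_i^{3/2}D_i^{1/2}.
\]
\end{lemma}
\begin{proof}
Suppose first that the segment from $w$ to $w+v$ lies in the interior of $\X$ and that $f$ is twice continuously differentiable near it. Then $D=Nv$, where $N=-\int_0^1\nabla^2f(w+sv)\,ds$ is symmetric with non-negative entries. Smoothness and Taylor's theorem give $u^TNu\le L\|u\|^2$ for all $u\succeq0$.

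Put $W_{ij}=N_{ij}v_iv_j$ and $\pi_i=\sum_jW_{ij}=v_iD_i$. All sums below run over indices with $\pi_i>0$, which covers every non-zero entry of $W$. For these indices let $r_i=\sqrt{Lv_i/D_i}$ and $u_i=\sqrt{\pi_i}=\sqrt L\,v_i/r_i$, and set $u_i=0$ for the others. The inequality $u^TNu\le L\|u\|^2$ becomes
\[
\sum_{i,j}\frac{W_{ij}}{r_ir_j}\le\sum_i\pi_i .
\]
By the AM-GM inequality, $r_i+r_j+\frac1{r_ir_j}\ge3$. Multiplying by $W_{ij}$ and summing,
\[
2\sum_i\pi_ir_i\ge3\sum_i\pi_i-\sum_{i,j}\frac{W_{ij}}{r_ir_j}\ge2\sum_i\pi_i .
\]
Since $\pi_ir_i=\sqrt L\,v_i^{3/2}D_i^{1/2}$, this is the claim.

For general $f$ and an interior segment, convolve $f$ with a smooth probability density supported on a small ball. Near the segment, the convolution is infinitely differentiable, DR-submodular and $L$-smooth, and its gradient tends to $\nabla f$ as the ball shrinks. Finally, any segment becomes interior when contracted slightly toward an interior point, so continuity of $\nabla f$ covers the remaining case.
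\end{proof}

We now turn to the online problem.

\noindent\textbf{Assumption 1.} Each $f_t$ is normalized, monotone, $\mu$-strongly DR-submodular with $\mu>0$, $L$-smooth and $\beta$-Lipschitz.

The usual route to $1-\frac1e$ starts from $f(y)\le f(w)+\langle\nabla f(w),y\rangle$. This bound discards two non-negative terms, $\langle\nabla f(w),w\wedge y\rangle$ and $\frac\mu2\|y-w\|^2$. Both depend on the unknown comparator $y$. However, in a coordinate where $y_i$ is much larger than $w_i$, their geometric mean is about $y_i\sqrt{\mu w_i\nabla_if(w)}$. This quantity is linear in $y_i$, so its coefficient can be subtracted from the gradient without knowing $y$. For $x\in\K$ and $z\in[0,1]$, we accordingly define the corrected gradient $d_f(x,z)$ by
\begin{equation}\label{field}
[d_f(x,z)]_i=\nabla_if(zx)-\sqrt{\mu z(1-z)\,x_i\,\nabla_if(zx)},\qquad i\in[n].
\end{equation}
Lemma~\ref{lm:spec} is what converts this correction into a gain of order $\sqrt{\mu/L}$.

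It remains to choose $z$. Given $\epsilon\in(0,1]$, let $\lambda=4^\epsilon$ and $K=\lceil160/\epsilon\rceil$, and define $\tau$ and $Z$ by
\[
\int_0^\tau ue^{\lambda u}\,du=1,\qquad Z=\int_0^\tau e^{\lambda u}\,du .
\]
Since $\int_0^1ue^u\,du=1$ and $\int_0^{1/2}ue^{4u}\,du\le e^2/8<1$, we have $\frac12<\tau\le1$. Let $\zeta$ have density $e^{\lambda u}/Z$ on $[0,\tau]$, and let $\D_\epsilon$ be the law of $\lceil K\zeta\rceil/K$. It has at most $K$ atoms and is computed once. As $\epsilon\to0$, it tends to the law used in \cite{zhang}. Finally, set
\[
\alpha_\epsilon=1-\frac1{e+\epsilon/3},\qquad\text{so that}\qquad1-\frac1e+\frac\epsilon{25}\le\alpha_\epsilon<0.68 .
\]

\begin{algorithm}[t]
\caption{Online ascent along corrected gradients}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: parameters $0<\mu\le L$ and a step size $\eta>0$.
\STATE Let $\epsilon=\sqrt{\mu/L}$.
\FOR{$t=1$ {\bfseries to} $T$}
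\STATE Play $x_t=\text{Proj}_\K\big(\eta\sum_{s<t}d_s\big)$, where $\text{Proj}_\K$ is the Euclidean projection.
\STATE \emph{Option I (deterministic):} compute $d_t=\E_{z\sim\D_\epsilon}[d_{f_t}(x_t,z)]$.
\STATE \emph{Option II (one gradient):} draw $z_t\sim\D_\epsilon$ independently and compute $d_t=d_{f_t}(x_t,z_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis of Algorithm~\ref{alg} rests on the following inequality.

\begin{lemma}\label{lm:lin}
Let $f$ be normalized, monotone, $\mu$-strongly DR-submodular and $L$-smooth, and let $\epsilon=\sqrt{\mu/L}$. For all $x,y\in\K$ and $z\in[0,1]$, we have $0\preceq d_f(x,z)\preceq\nabla f(zx)$. Moreover,
\[
\alpha_\epsilon f(y)-f(x)\le\alpha_\epsilon\Big(\big\langle\E_{z\sim\D_\epsilon}[d_f(x,z)],\,y-x\big\rangle-\frac\mu{88}\|y\|^2\Big).
\]
\end{lemma}

The quadratic term here is centered at the origin, whereas in strongly concave optimization it is centered at the moving iterate. Its sum over all rounds is therefore known in advance and can pay for a regularizer of weight proportional to $\mu T$. This is why the logarithm disappears.

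\begin{theorem}\label{thm:main}
Under Assumption 1, Algorithm~\ref{alg} with $\eta=\frac{44}{\mu T}$ satisfies
\[
\Big(1-\frac1{e+\frac13\sqrt{\mu/L}}\Big)\max_{x\in\K}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t)\le\frac{15\beta^2}\mu .
\]
With $\eta=\frac R{\beta\sqrt T}$, the left side is at most $\beta R\sqrt T$. For Option I, these bounds hold for every sequence of utilities. For Option II, they hold in expectation for every sequence fixed in advance.
\end{theorem}

Each round takes one projection, together with at most $\lceil160\sqrt{L/\mu}\rceil$ gradients in Option I or one gradient in Option II. All gradients are evaluated inside $\K$. For a direct comparison with \cite{srf}, take $v=-x$ in \eqref{strong} to get $f_t(x)\ge\frac\mu2\|x\|^2$. Theorem~\ref{thm:main} then yields
\[
(1-\tfrac1e)\text{-}R_T\le\frac{15\beta^2}\mu-\frac{\mu T}{50}\sqrt{\frac\mu L}\,\max_{x\in\K}\|x\|^2 .
\]
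On a fixed set $\K\neq\{0\}$, the quantity bounded by $\bO(\ln T)$ in \cite{srf} is thus negative and linear in $T$ for long horizons.

To use curvature, we split off a linear function, as in \cite{svw,sf,pa27}.

\begin{theorem}\label{thm:curv}
Suppose that Assumption 1 holds and each $f_t$ has curvature at most $c$. Let $\ell_t=(1-c)\nabla f_t(0)$ and $\tilde f_t=f_t-\langle\ell_t,\cdot\rangle$. Run Algorithm~\ref{alg} with $\ell_t+\alpha_\epsilon d_{\tilde f_t}$ in place of $d_{f_t}$ and with $\eta=\frac{44}{\alpha_\epsilon\mu T}$. Then, in the same sense as in Theorem~\ref{thm:main},
\[
\Big(1-\frac c{e+\frac13\sqrt{\mu/L}}\Big)\text{-}R_T\le\frac{35\beta^2}\mu .
\]
\end{theorem}

If every $f_t$ equals one function $f$, the best iterate of Option I attains this ratio offline up to an additive error $35\beta^2/(\mu T)$.

\section{Online strongly DR-submodular maximization in general norms}\label{norms}
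In this section, $\|\cdot\|$ is a norm for which $\frac12\|\cdot\|^2$ is $\sigma$-strongly convex with respect to $\|\cdot\|$. The proof of \cite[Theorem 1]{srf} uses this property, with $\sigma=1$, when it bounds the regret of Follow the Leader. That proof also evaluates the utilities on $\K+\K$. The correction \eqref{field} relies on the squared norm being separable, so we replace it here by a subgradient $J(x)$ of $\frac12\|\cdot\|^2$ at $x$.

\begin{theorem}\label{thm:norms}
Let $\K+\K\subseteq\X$. Suppose each $f_t$ is normalized and monotone and, with respect to $\|\cdot\|$, is $L$-smooth, is $\beta$-Lipschitz and satisfies \eqref{strong} with $\mu>0$. Let $\epsilon=\frac\mu{2L}$. Then FTRL with
\[
\Psi(x)=\tfrac{\mu T}4\|x\|^2,\qquad d_t=\E_{z\sim\D_\epsilon}[\nabla f_t(zx_t)]-\tfrac\mu2J(x_t)
\]
satisfies
\[
\Big(1-\frac1{e+\mu/(6L)}\Big)\text{-}R_T\le\frac{2\beta^2}{\sigma\mu}.
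\]
If $d_t$ uses a single independent sample of $z$, the bound holds in expectation for every sequence fixed in advance.
\end{theorem}

The gain over $1-\frac1e$ is smaller than in Theorem~\ref{thm:main}, but the gradients are no longer required to be order-reversing.

\section{Lower bounds for online strongly DR-submodular maximization}\label{lower}
We return to the Euclidean norm and first bound the attainable ratio. The algorithm may be randomized, knows $\K$, $T$ and all parameters of the function class, and has unlimited computation. It accesses the utilities through queries that return the value and the gradient at any point of $\X$. Each played point counts as a query.

\begin{theorem}\label{thm:hard}
Let $\kappa\ge64$, $c\in(0,1]$, $q=\lceil\sqrt\kappa\rceil$ and $n=kq$ for a positive integer $k$. Let $\X=[0,1]^n$ and $\K=\{x\in\X:\sum_ix_i\le k\}$. Consider an algorithm that makes at most $\frac1{2\sqrt\kappa}\exp(2n/q^3)$ queries over $T$ rounds. Then there is a function $f$ of curvature at most $c$, satisfying Assumption 1 with $\mu=\frac{4c}{3\sqrt\kappa}$, $L=\kappa\mu$ and $\beta=2\sqrt n$, such that for $f_1=\dots=f_T=f$,
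\[
\E\Big[\Big(1-\frac ce+\frac{4c}{\sqrt\kappa}\Big)\text{-}R_T\Big]\ge\frac{ckT}{2\sqrt\kappa}.
\]
\end{theorem}

Fix $\kappa$, $c$ and $a>0$, and let $T$ be a sufficiently large polynomial in $n$. The theorem shows that no algorithm with $\text{poly}(n,T)$ queries has regret $\text{poly}(n)\,T^{1-a}$ at this ratio. For $\kappa<64$, the ratio exceeds $1$ and is trivially out of reach. Together with Theorem~\ref{thm:curv}, this places the best ratio achievable by such algorithms between
\[
1-\frac ce+\frac c{25}\sqrt{\frac\mu L}\qquad\text{and}\qquad1-\frac ce+4c\sqrt{\frac\mu L}.
\]

The second lower bound concerns the regret and places no limit on queries.

\begin{theorem}\label{thm:reg}
Let $\alpha\in(0,1]$, $\mu,\beta,R>0$ and $T\ge1$. There are a set $\K$ with $\max_{x\in\K}\|x\|\le R$, in dimension $\lceil2/\alpha\rceil T$, and a random sequence satisfying Assumption 1 with $L=\mu$, on which every algorithm has
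\[
\E[\alpha\text{-}R_T]\ge\min\Big\{\frac{\alpha\beta R\sqrt T}8,\ \frac{\alpha^2\beta^2}{64\mu}\Big\}.
\]
\end{theorem}

Hence, for every $\alpha$ between $\frac12$ and the ratio of Theorem~\ref{thm:main}, the minimax $\alpha$-regret over all dimensions and all such sets is $\Theta(\min\{\beta R\sqrt T,\beta^2/\mu\})$.

\section{Conclusion and future work}
Strong DR-submodularity and smoothness raise the attainable ratio by $\Theta(\sqrt{\mu/L})$ and remove all dependence of the regret on the horizon. One gradient and one projection per round suffice for both. Several questions remain open. We have not identified the constant between $\frac1{25}$ and $4$, and we prove no matching bound on the ratio for general norms. Algorithm~\ref{alg} uses $\mu$, $L$ and $T$, and it would be useful to remove this prior knowledge. Finally, \eqref{field} is non-linear in the gradient, so our analysis of it does not cover noisy gradients.

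\appendix
\section*{Appendix}
\section*{Deferred proofs}
\subsection*{Properties of the distribution $\D_\epsilon$}
Throughout the Appendix, $\gamma(z)=\frac14(1-\sqrt z)^2(1-z)$.

\begin{lemma}\label{lm:avg}
Let $\epsilon\in(0,1]$. Let $\phi:[0,1]\to\R$ be continuously differentiable, concave and non-decreasing, with $\phi(0)=0$. Define
\begin{equation}\label{M}
M(z)=\phi(z)+\phi'(z)-\epsilon\sqrt z\,\big(\phi'(z)-\phi'(1)\big).
\end{equation}
Then, for $z\sim\D_\epsilon$, we have $\alpha_\epsilon\E[M(z)]\le\phi(1)$ and $\E[\gamma(z)]\ge\frac1{88}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: the normalizing constant.} We show that
\begin{equation}\label{Z}
e-1+0.39\,\epsilon\le Z\le2.55 .
\end{equation}
The definition of $\tau$ gives the upper bound:
\[
Z-2=\int_0^\tau(1-2u)e^{\lambda u}\,du\le\int_0^{1/2}(1-2u)e^{4u}\,du=\frac{e^2-3}8<0.55 .
\]
For the lower bound, view $\tau$ and $Z$ as functions of $\lambda\in[1,4]$, with $\tau(1)=1$ and $Z(1)=e-1$. Differentiating the equation that defines $\tau$ gives $\tau e^{\lambda\tau}\tau'=-\int_0^\tau u^2e^{\lambda u}\,du$. Hence
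\[
Z'=1+e^{\lambda\tau}\tau'=\frac1\tau\int_0^\tau u(\tau-u)e^{\lambda u}\,du=\frac{P(s)}{\tau\lambda^3},
\]
where $s=\lambda\tau$ and $P(s)=\int_0^su(s-u)e^u\,du=(s-2)e^s+s+2$. Moreover, $P'(s)=\int_0^sue^u\,du=\lambda^2$. It follows that $s\ge1$ and $\lambda Z'\ge P(s)/P'(s)$.

The function $P-(3-e)P'$ vanishes at $s=1$. Its derivative $((e-2)s-1)e^s+1$ is positive at $s=1$ and increasing for $s\ge1$. Thus $\lambda Z'\ge3-e$. Integrating gives $Z\ge e-1+(3-e)\epsilon\ln4$, and $(3-e)\ln4>0.39$.

\textbf{Step 2: averaging before rounding.} We need the bound $1-e^{-u}\le\frac23\sqrt u$ for $u>0$. The quotient $(1-e^{-u})/\sqrt u$ tends to $0$ at both ends of $(0,\infty)$, and its maximizer satisfies $e^u=1+2u$. This forces $u>1$, because $e^u\le1+(e-1)u$ on $[0,1]$. The maximum is therefore $2\sqrt u/(1+2u)\le\frac23$. Also, $2^\epsilon-2^{-\epsilon}\le\frac32\epsilon$ by convexity on $[0,1]$. Together these give
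\begin{equation}\label{root}
\big(1-\tfrac1\lambda\big)\big(1-e^{-\lambda u}\big)\le\tfrac23\big(2^\epsilon-2^{-\epsilon}\big)\sqrt u\le\epsilon\sqrt u .
\end{equation}
Let $\omega(u)=e^{\lambda u}$ on $[0,\tau]$ and $\omega(u)=0$ on $(\tau,1]$. Put $B(u)=\omega(u)+\int_u^1\omega$. Then $\int_0^1B=Z+\int_0^1u\,\omega(u)\,du=Z+1$. For $u\le\tau$, inequality \eqref{root} gives
\[
B(u)=1+Z+\big(1-\tfrac1\lambda\big)\big(e^{\lambda u}-1\big)\le1+Z+\epsilon\sqrt u\,\omega(u).
\]
The same upper bound holds for $u>\tau$, where $B(u)=0$. Let $\Delta(u)=\phi'(u)-\phi'(1)\ge0$. Writing $\phi$ as the integral of $\phi'$ and exchanging the order of integration,
\begin{align*}
Z\,\E[M(\zeta)]&=\int_0^1B(u)\phi'(u)\,du-\int_0^1\epsilon\sqrt u\,\omega(u)\Delta(u)\,du\\
&=(1+Z)\phi'(1)+\int_0^1\big(B(u)-\epsilon\sqrt u\,\omega(u)\big)\Delta(u)\,du\\
&\le(1+Z)\Big(\phi'(1)+\int_0^1\Delta(u)\,du\Big)=(1+Z)\phi(1).
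\end{align*}

\textbf{Step 3: rounding.} Let $z=\lceil K\zeta\rceil/K$, so that $\zeta\le z\le\min\{1,\zeta+\frac1K\}$. We have $M(u)=\phi(u)+\phi'(1)+(1-\epsilon\sqrt u)\Delta(u)$, and the last term is non-increasing in $u$. By concavity of $\phi$, it follows that $M(z)\le M(\zeta)+\phi'(\zeta)/K$.

On $[0,\tau]$ the density of $\zeta$ is increasing and $\phi'$ is non-increasing. Chebyshev's integral inequality therefore gives $\E[\phi'(\zeta)]\le\phi(\tau)/\tau\le2\phi(1)$. Hence $\E[M(z)]\le(1+\frac1Z+\frac2K)\phi(1)$. By \eqref{Z},
\[
\frac1{e-1+\epsilon/3}-\frac1Z\ge\frac1{e-1+\epsilon/3}-\frac1{e-1+0.39\,\epsilon}\ge\frac{0.056\,\epsilon}{2.06\cdot2.11}\ge\frac\epsilon{80}\ge\frac2K .
\]
Since $1/\alpha_\epsilon=1+1/(e-1+\epsilon/3)$, the first claim follows.

\textbf{Step 4: the mean of $\gamma$.} The function $\gamma$ is decreasing, $\gamma(0)=\frac14$ and $\int_0^1\gamma=\frac1{30}$. The density of $\zeta$ is at least $1/Z$ on $[0,\frac12]$, and $K\ge160$. Therefore
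\[
\E[\gamma(z)]\ge\frac1Z\int_{1/K}^{1/2}\gamma(u)\,du\ge\frac1{2.55}\Big(\frac1{30}-\frac1{640}-\frac{(1-2^{-1/2})^2}{32}\Big)\ge\frac{0.029}{2.55}>\frac1{88}.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lm:lin}}
Fix $z\in[0,1]$. Write $w=zx$, $g=\nabla f(w)$, $\theta=\sqrt z$ and $p_i=\sqrt{\mu(1-z)w_ig_i}$, so that $d_f(x,z)=g-p$. Definition~\ref{def} and monotonicity give
\begin{equation}\label{glow}
g\succeq\nabla f(x)+\mu(1-z)x\succeq\mu(1-z)x .
\end{equation}
Thus $p_i^2\le zg_i^2$, that is, $0\preceq p\preceq\theta g$. This proves the first assertion.

\textbf{Step 1: comparison through $w\vee y$.} As in \cite[Lemma 2]{sf}, we apply \eqref{strong} once in each direction:
\begin{align*}
f(y)&\overset{\text{(a)}}\le f(w\vee y)-\tfrac\mu2\|(w-y)^+\|^2\\
&\overset{\text{(b)}}\le f(w)+\langle g,(y-w)^+\rangle-\tfrac\mu2\|y-w\|^2\\
&=f(w)+\langle g-p,y\rangle-\sum_{i=1}^nS_i ,
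\end{align*}
where $S_i=g_i\min\{w_i,y_i\}-p_iy_i+\frac\mu2(y_i-w_i)^2$. Here (a) is \eqref{strong} at $w\vee y$ combined with $\nabla f(w\vee y)\succeq0$, and (b) is \eqref{strong} at $w$.

\textbf{Step 2: $S_i\ge\mu\gamma(z)y_i^2$.} We drop the index $i$. Dividing $g$, $p$ and $S$ by $\mu$, we may assume $\mu=1$. If $z=1$, then $p=\gamma(z)=0$ and the claim is clear. Otherwise let $v=p/(1-z)$. Then $gw=(1-z)v^2$, and \eqref{glow} gives $w^2\le zgw/(1-z)=zv^2$. So $w\le\theta v$, and there are three cases.

\noindent$\bullet$ If $y\le w$, then $g\ge(1-z)y$ by \eqref{glow}. Hence $S\ge(g-p)y\ge(1-\theta)(1-z)y^2$.

\noindent$\bullet$ If $w<y\le\theta v$, then $S\ge(1-z)v(v-y)\ge(1-\theta)(1-z)v^2\ge(1-\theta)(1-z)y^2$.

\noindent$\bullet$ If $y>\theta v$, then $(y-w)^2\ge(y-\theta v)^2$. Minimizing a quadratic in $v$, we get
\begin{align*}
S&\ge(1-\theta^2)v(v-y)+\tfrac12(y-\theta v)^2\\
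&=\big(1-\tfrac{\theta^2}2\big)v^2-(1+\theta-\theta^2)vy+\tfrac12y^2\\
&\ge\frac{2-\theta^2-(1+\theta-\theta^2)^2}{2(2-\theta^2)}\,y^2=\frac{(1-\theta)^2(1-\theta^2)}{2(2-\theta^2)}\,y^2 .
\end{align*}
In all three cases $S\ge\gamma(z)y^2$.

\textbf{Step 3: the size of the correction.} Let $\phi(u)=f(ux)$, which satisfies the hypotheses of Lemma~\ref{lm:avg}. Let $D=g-\nabla f(x)$, so that $0\preceq D\preceq g$ and $\langle D,x\rangle=\phi'(z)-\phi'(1)$. For $z<1$, apply Lemma~\ref{lm:spec} with $v=(1-z)x$ and divide by $1-z$. This gives
\[
\phi'(z)-\phi'(1)\le\sqrt{L(1-z)}\sum_{i=1}^nx_i^{3/2}g_i^{1/2},
\]
which is also true for $z=1$. Multiplying by $\epsilon\sqrt z=\sqrt{\mu z/L}$ yields $\epsilon\sqrt z\,(\phi'(z)-\phi'(1))\le\langle p,x\rangle$. With $M$ as in \eqref{M}, we conclude that $f(w)+\langle g-p,x\rangle\le M(z)$.

The three steps together show that, for every $z\in[0,1]$,
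\[
f(y)\le M(z)+\langle d_f(x,z),y-x\rangle-\mu\gamma(z)\|y\|^2 .
\]
Take the expectation over $z\sim\D_\epsilon$, multiply by $\alpha_\epsilon$ and apply Lemma~\ref{lm:avg}.\qed

\subsection*{Proof of Theorem \ref{thm:main}}
Let $x^*$ maximize $\sum_tf_t$ over $\K$. Algorithm~\ref{alg} is FTRL with $\Psi(x)=\|x\|^2/(2\eta)$. In both options, the first assertion of Lemma~\ref{lm:lin} gives $\|d_t\|\le\beta$. For Option I, Lemma~\ref{lm:lin} and \eqref{ftrl} give
\begin{align*}
\alpha_\epsilon\text{-}R_T&\le\alpha_\epsilon\Big(\sum_{t=1}^T\langle d_t,x^*-x_t\rangle-\frac{\mu T}{88}\|x^*\|^2\Big)\\
&\le\alpha_\epsilon\Big(\Big(\frac1{2\eta}-\frac{\mu T}{88}\Big)\|x^*\|^2+\frac{\eta T\beta^2}2\Big).
\end{align*}
For $\eta=\frac{44}{\mu T}$, the first term vanishes and the bound equals $22\alpha_\epsilon\beta^2/\mu\le15\beta^2/\mu$. For $\eta=\frac R{\beta\sqrt T}$, the bound is at most $\beta R\sqrt T$.

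In Option II, the utilities and $x^*$ are fixed, and $z_t$ is independent of $x_t$. Hence
\[
\E\langle d_t,x^*-x_t\rangle=\E\big\langle\E_{z\sim\D_\epsilon}[d_{f_t}(x_t,z)],\,x^*-x_t\big\rangle .
\]
The first inequality above therefore holds in expectation, and the second holds for every outcome.\qed

\subsection*{Proof of Theorem \ref{thm:curv}}
The curvature bound makes $\tilde f_t$ monotone, and subtracting a linear function preserves the other hypotheses of Lemma~\ref{lm:lin}. That lemma gives $0\preceq\ell_t+\alpha_\epsilon d_{\tilde f_t}(x_t,z)\preceq\nabla f_t(zx_t)$, so the new vectors $d_t$ have norm at most $\beta$. Apply the lemma to $\tilde f_t$ and add $\langle\ell_t,x^*-x_t\rangle$ to both sides. For Option I, the result is
\[
\alpha_\epsilon f_t(x^*)+(1-\alpha_\epsilon)\langle\ell_t,x^*\rangle-f_t(x_t)\le\langle d_t,x^*-x_t\rangle-\frac{\alpha_\epsilon\mu}{88}\|x^*\|^2 .
\]
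By \eqref{strong} at the origin, $\langle\ell_t,x^*\rangle\ge(1-c)f_t(x^*)$. The left side is thus at least $(1-c(1-\alpha_\epsilon))f_t(x^*)-f_t(x_t)$. Sum over $t$ and apply \eqref{ftrl}. The terms in $\|x^*\|^2$ cancel, leaving $\eta T\beta^2/2=22\beta^2/(\alpha_\epsilon\mu)\le35\beta^2/\mu$. Option II follows by taking expectations as before.\qed

\subsection*{Proof of Theorem \ref{thm:norms}}
Let $f$ be one of the utilities, let $x,y\in\K$, and put $\phi(u)=f(ux)$. By \eqref{strong}, $\phi$ is concave and $\mu\|x\|^2\le\phi'(0)-\phi'(1)\le\beta\|x\|$. Hence $\|J(x)\|_*=\|x\|\le\beta/\mu$, and so $\|d_t\|_*\le\frac32\beta$.

By smoothness, $\psi(u)=\phi(u)+\frac L2\|x\|^2u^2$ satisfies $\psi(b)\ge\psi(a)+\psi'(a)(b-a)$ for $a<b$. This says that the slope $\frac{\psi(b)-\psi(a)}{b-a}$ has a non-negative derivative in $a$, so $\psi$ is convex. Therefore $\phi'(z)-\phi'(1)\le L(1-z)\|x\|^2$, and
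\begin{equation}\label{normgain}
\epsilon\sqrt z\,\big(\phi'(z)-\phi'(1)\big)\le\tfrac\mu2\sqrt z\,(1-z)\|x\|^2\le\tfrac\mu4\|x\|^2 .
\end{equation}
For every $z\in[0,1]$ we now have
\begin{align*}
f(y)\le f(zx+y)&\overset{\text{(a)}}\le\phi(z)+\langle\nabla f(zx),y\rangle-\tfrac\mu2\|y\|^2\\
&\overset{\text{(b)}}\le\phi(z)+\phi'(z)-\tfrac\mu4\|x\|^2+\big\langle\nabla f(zx)-\tfrac\mu2J(x),y-x\big\rangle-\tfrac\mu4\|y\|^2\\
&\overset{\text{(c)}}\le M(z)+\big\langle\nabla f(zx)-\tfrac\mu2J(x),y-x\big\rangle-\tfrac\mu4\|y\|^2 .
\end{align*}
Here (a) is \eqref{strong}, (b) uses $\frac12\|y\|^2\ge\frac12\|x\|^2+\langle J(x),y-x\rangle$, and (c) is \eqref{normgain}. Average over $z\sim\D_\epsilon$, apply Lemma~\ref{lm:avg} and sum over the rounds. Since $\Psi$ is $\frac{\sigma\mu T}2$-strongly convex, \eqref{ftrl} gives
\[
\alpha_\epsilon\text{-}R_T\le\alpha_\epsilon\Big(\sum_{t=1}^T\langle d_t,x^*-x_t\rangle-\Psi(x^*)\Big)\le\frac{9\alpha_\epsilon\beta^2}{4\sigma\mu}\le\frac{2\beta^2}{\sigma\mu}.
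\]
The sampled version follows as in the proof of Theorem~\ref{thm:main}.\qed

\subsection*{Proof of Theorem \ref{thm:hard}}
Put $\epsilon=\kappa^{-1/2}\le\frac18$, $\delta=1/q\le\epsilon$ and $\nu=\frac43\epsilon\le\frac16$. Divide the coordinates into $k$ blocks of size $q$. Let $S$ contain one coordinate of each block, chosen uniformly and independently. For $x\in\X$, define
\[
s=\frac1k\sum_{i=1}^nx_i,\qquad a=\frac1k\sum_{i\in S}x_i,\qquad b=(a-\delta s-\delta)^+ .
\]
Since $a\le\min\{1,s\}$, we have $b\le\min\{1-2\delta,s\}$. Let
\begin{align*}
G_S(x)&=k\big(1-(1-b)e^{b-s}\big),\\
f_S(x)&=c\,G_S(x)+c\nu\sum_{i=1}^n\big(x_i-\tfrac12x_i^2\big)+(1-c)(1+\nu)\sum_{i=1}^nx_i .
\end{align*}
Let $\bar f$ be the function obtained by replacing $b$ with $0$. It does not depend on $S$.

\textbf{Step 1: $f_S$ belongs to the class.} The derivative of $(1-b)e^b$ vanishes at $b=0$, so $G_S$ is continuously differentiable. Let $\chi_i=\delta$ for $i\in S$ and $\chi_i=1+\delta$ otherwise. Then
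\[
\nabla_iG_S=e^{b-s}(1-\chi_ib)\in[0,1].
\]
On the closed region $b=0$, this equals $e^{-s}$, whose partial derivatives lie in $[-\frac1k,0]$. Where $b>0$,
\[
-k\nabla^2_{ij}G_S=e^{b-s}\big(\chi_i+\chi_j-(1+b)\chi_i\chi_j\big).
\]
The right side is non-negative because $\frac1{\chi_i}+\frac1{\chi_j}\ge\frac2{1+\delta}\ge2-2\delta\ge1+b$. It is at most $1-(1-\chi_i)(1-\chi_j)\le1+\delta$. Any segment splits into at most two pieces, one in each region. Integrating, for $x\preceq x'$ we obtain
\[
0\le\nabla_iG_S(x)-\nabla_iG_S(x')\le\frac{1+\delta}k\sum_{j=1}^n(x'_j-x_j).
\]
So $G_S$ is DR-submodular and, by the Cauchy-Schwarz inequality, smooth with parameter $(1+\delta)n/k=q+1$.

It follows that $f_S$ is normalized, $c\nu$-strongly DR-submodular and $c(\nu+q+1)$-smooth. We have $c\nu=\mu$. Since $1/\epsilon\ge8$, we also have $\nu+q+1\le\frac1\epsilon+\frac{13}6\le\frac4{3\epsilon}=\kappa\nu$, so $f_S$ is $L$-smooth. All partial derivatives of $f_S$ lie in $[(1-c)(1+\nu),1+\nu]$. This gives monotonicity, the curvature bound and the Lipschitz bound.

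\textbf{Step 2: function values.} On $\K$ we have $s\le1$, and hence
\[
\bar f\le k\big(1+\nu-\tfrac ce\big),\qquad f_S\le k(1+\nu).
\]
At the indicator vector $\mathbf 1_S\in\K$ we have $s=1$ and $b=1-2\delta$, so $G_S(\mathbf 1_S)\ge k(1-2\delta)\ge k(1-\frac32\nu)$. Therefore
\[
f_S(\mathbf 1_S)\ge k(1+\xi),\qquad\text{where }\xi=(1-2c)\nu\in[-\nu,\nu].
\]

\textbf{Step 3: the set $S$ stays hidden.} For fixed $x\in\X$, the quantity $a$ is an average of $k$ independent variables in $[0,1]$ and has mean $\delta s$. Hoeffding's inequality gives $\mathbb P(b>0)\le e^{-2k\delta^2}=e^{-2n/q^3}$.

Fix the random bits of the algorithm and run it on $\bar f$, stopping it if it exceeds the query budget. Its query points do not depend on $S$. By a union bound, with probability at least $1-\frac\epsilon2$ all of them have $b=0$. At such points $f_S$ and $\bar f$ have the same value and gradient, so by induction the run on $f_S$ is identical. Averaging over $S$ and the random bits, the reward per round on $f_S$ is at most $k(1+\nu-\frac ce+\frac{c\epsilon}{2e})$.

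The ratio in the theorem is $1-\frac ce+3c\nu$. The expected regret divided by $kT$ is thus at least
\begin{align*}
\Big(1-\frac ce+3c\nu\Big)(1+\xi)-\Big(1+\nu-\frac ce+\frac{c\epsilon}{2e}\Big)
&=c\Big(\nu+\xi\Big(3\nu-\frac1e\Big)-\frac\epsilon{2e}\Big)\\
&\ge c\epsilon\Big(\frac43\Big(1-\frac1e\Big)-\frac1{2e}\Big)\ge\frac{c\epsilon}2 ,
\end{align*}
where we used $|\xi|\le\nu$ and $|3\nu-\frac1e|\le\frac1e$. For some fixed $S$, the expected regret is at least its average over $S$.\qed

\subsection*{Proof of Theorem \ref{thm:reg}}
Let $q=\lceil2/\alpha\rceil\le3/\alpha$, $n=qT$ and $r=\min\{R/\sqrt T,\ \alpha\beta/(8\mu T)\}$. Divide the coordinates into $T$ blocks of size $q$. Let $\X=[0,r]^n$, and let $\K$ consist of the points of $\X$ whose sum over each block is at most $r$. Every point of $\K$ has norm at most $r\sqrt T\le R$. Choose $i_t$ uniformly from block $t$, independently across rounds, and set
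\[
f_t(x)=\frac\beta2x_{i_t}+\mu\sum_{i=1}^n\big(rx_i-\tfrac12x_i^2\big).
\]
This function is normalized and monotone on $\X$, and its Hessian is $-\mu I$. Its gradient has norm at most $\frac\beta2+\mu r\sqrt{qT}\le\frac\beta2+\frac{\alpha\beta\sqrt q}8\le\beta$. Thus Assumption 1 holds with $L=\mu$.

The action $x_t$ is independent of $i_t$, so
\[
\E[f_t(x_t)]\le\frac{\beta r}{2q}+\mu r^2T\le\frac{\alpha\beta r}4+\frac{\alpha\beta r}8 .
\]
The point of $\K$ with value $r$ on the coordinates $i_1,\dots,i_T$ earns at least $\beta r/2$ in every round. Hence $\E[\alpha\text{-}R_T]\ge\alpha\beta rT/8$, which is the stated bound.\qed

\end{document}
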